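# Hardness of the spectral-norm structured partial condition number for the equality constrained linear least squares problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Wang expressed the structured partial condition number of the equality constrained linear least squares problem as a largest singular value when the matrix perturbations are measured in the Frobenius norm. We study how much of this tractability survives in the spectral norm. For circulant structures, approximating the condition number is NP-hard within every fixed factor below $\sqrt{\pi/2}$ and takes polynomial time within every factor above it. For Toeplitz and Hankel structures the same lower bound holds, and the factor $3.32$ is attainable for matrices of all shapes. We also prove that exact evaluation is NP-hard even for the whole solution of a square Toeplitz system. This last result concerns exponentially high accuracy, not approximation within a constant.

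**Keywords** Linear least squares problem · Equality constraint · Structured partial condition number · Toeplitz matrix · NP-hardness · Semidefinite programming

**Mathematics Subject Classification** 65F35 · 65F20 · 15A12 · 15B05 · 68Q17

## 1 Introduction and preliminaries

Given $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{s\times n}$, $b\in\mathbb R^m$ and $d\in\mathbb R^s$, consider the problem
$$
{\rm LSE:}\quad \min_{Bx=d}\|b-Ax\|_2. \tag{1.1}
$$
We always assume that ${\rm rank}(B)=s$ and ${\rm null}(A)\cap{\rm null}(B)=\{0\}$. The solution is then unique and equals
$$
x=(AP)^\dagger b+B_A^\dagger d,\qquad P=I_n-B^\dagger B,\qquad B_A^\dagger=(I_n-(AP)^\dagger A)B^\dagger .
$$
Let $L\in\mathbb R^{n\times k}$ with $k\le n$, and put $g(A,B,b,d)=L^Tx$ and $r=b-Ax$. The derivative of $g$ in the direction $\Delta=(\Delta A,\Delta B,\Delta b,\Delta d)$ is [5, 10]
$$
\begin{aligned}
g'\circ\Delta={}&L^T(AP)^\dagger(\Delta b-\Delta A\,x)+L^TB_A^\dagger(\Delta d-\Delta B\,x)\\
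&+L^T((AP)^TAP)^\dagger\big(\Delta A^Tr-\Delta B^T(AB_A^\dagger)^Tr\big).
\end{aligned}\tag{1.2}
$$
Suppose that $A$ and $B$ belong to linear spaces $\mathbb S_1$ and $\mathbb S_2$ of matrices. For positive weights and $\nu\in\{F,2\}$, the *structured partial condition number* is
$$
\kappa^S_\nu=\max_{\substack{\Delta\ne0\\ \Delta A\in\mathbb S_1,\ \Delta B\in\mathbb S_2}}
\frac{\|g'\circ\Delta\|_2}{\big(\alpha_A^2\|\Delta A\|_\nu^2+\alpha_B^2\|\Delta B\|_\nu^2+\alpha_b^2\|\Delta b\|_2^2+\alpha_d^2\|\Delta d\|_2^2\big)^{1/2}}. \tag{1.3}
$$

Li and Wang [10, Theorem 3.1] proved a formula of the form
$$
\kappa_F^S=\|M_{g'}\Omega\|_2, \tag{1.4}
$$
where $M_{g'}$ is the weighted matrix of (1.2) and $\Omega$ depends only on the structures. Their Lanczos-based algorithm therefore estimates $\kappa_F^S$ within any prescribed factor $1+\delta$, with high probability. Formulae of this kind are also available for Tikhonov regularization [6] and saddle point problems [1].

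For unstructured problems the choice of $\nu$ changes the condition number by at most a small constant; see [2] for the unconstrained case. For structured problems the immediate comparison is only $\kappa_F^S\le\kappa_2^S\le\sqrt n\,\kappa_F^S$. The spectral norm is the one used in Rump's theory of structured linear systems [14]. He obtained exact formulae for several structures, including symmetric and circulant matrices. For Toeplitz matrices he enclosed the condition number between computable bounds whose ratio is $\sqrt{2n}$; see also Rump and Sekigawa [15]. To our knowledge, neither a hardness result nor an efficient estimate with a dimension-free ratio has been given for this number.

In this paper we show that the results of [10] have no equally efficient counterpart for $\kappa_2^S$, under standard complexity assumptions.

- For circulant, Toeplitz or Hankel structure, approximation within any fixed factor below $\sqrt{\pi/2}$ is NP-hard when $L$ is part of the input. It is also NP-hard for $L=I_n$ when only $B$ is structured (Theorem 2.1).
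- When both matrices are Toeplitz and $L=I_n$, exact evaluation is NP-hard. This holds for square linear systems, and also for a class of well-conditioned LSE problems (Theorem 3.1).
- The constant $\sqrt{\pi/2}$ is optimal for circulant structures. For Toeplitz and Hankel structures of any shape, every factor above $\sqrt{7\pi/2}$ is attainable in polynomial time (Theorem 4.1).

Our proofs build on several earlier ideas. The first lower bound rests on a theorem of Briët, Regev and Saket [4]. The second uses the classical fact that reflecting zeros of a polynomial in the unit circle preserves its modulus there, up to scaling. Sahinoglou and Cabrera [16] related this ambiguity to an NP-complete problem in phase retrieval. The upper bound uses Nesterov's rounding argument [11, 12] and a rectangular variant of the bounded extension theorems for square Toeplitz matrices in [3, 13].

Section 2 treats approximation within a constant, Section 3 treats exact evaluation for $L=I_n$, and Section 4 gives the estimates. We first fix some conventions.

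Indices of vectors and matrices start at zero, and a vector $y$ is identified with the polynomial $y(z)=\sum_jy_jz^j$. An $m\times n$ matrix is *Toeplitz* if its $(i,j)$ entry depends only on $i-j$. It is *circulant* if that entry depends only on $i-j$ modulo $\max(m,n)$. The space of all matrices of a given size is the *general* structure. Reversing the rows of $(A,b)$ or $(B,d)$ does not change (1.1) or the norms in (1.3). Results for Toeplitz structure thus carry over to Hankel structure, which we do not treat separately.

In statements about complexity, all data and weights are rational and written in binary. To *approximate $\kappa$ within $\rho$* means to return a number in $[\kappa,\rho\kappa]$.

All our hard instances have unit weights and are specified by $A$, $B$ and $x$, with $b=Ax$ and $d=Bx$. Then $r=0$, and (1.2) and the Cauchy–Schwarz inequality give
$$
\mu^2\le(\kappa_2^S)^2\le\mu^2+\|L^TB_A^\dagger\|_2^2+(1+\|x\|_2^2)\|L^T(AP)^\dagger\|_2^2, \tag{1.5}
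$$
where
$$
\mu=\max\{\|L^TB_A^\dagger Tx\|_2:\ T\in\mathbb S_2,\ \|T\|_2\le1\}.
$$
If $s=n$, then $P=0$ and $B_A^\dagger=B^{-1}$. If $m+s=n$, then $B_A^\dagger y$ is the unique $w$ with $Bw=y$ and $Aw=0$.

Finally, write $\|G\|_{\infty,2}=\max_{\|\xi\|_\infty\le1}\|G\xi\|_2$. By duality this is the norm of $G^T$ from $\ell_2$ to $\ell_1$. The hardness theorem for the real little Grothendieck problem therefore reads as follows.

**Lemma 1.1** ([4]) *For every fixed $1\le\rho<\sqrt{\pi/2}$, it is NP-hard to approximate $\|G\|_{\infty,2}$ within $\rho$ for a rational matrix $G$.*

## 2 The structured partial condition number

When $r=0$, the perturbation of $B$ enters (1.2) only through its product with one vector. The next lemma shows that this product already suffices to map the Toeplitz contractions exactly onto a cube.

Let $q\ge1$, and let $\omega_1,\dots,\omega_q$ be the roots of $z^{2q}=-1$ in the upper half-plane. Define $v\in\mathbb R^{4q}$ and $u_1,\dots,u_q\in\mathbb C^{4q}$ by
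$$
v=(\underbrace{1,\dots,1}_{2q},\underbrace{-1,\dots,-1}_{2q})^T,\qquad
u_l(z)=\frac{\omega_l}{4q}(z-1)\Big(\frac{z^{2q}+1}{z-\omega_l}\Big)^2,
$$
and set $U=[{\rm Re}\,u_1,\dots,{\rm Re}\,u_q]$. The quotient in parentheses has $2q$ coefficients, all of modulus one. Hence $\|u_l\|_2\le\sqrt{2q}$ and $\|U\|_2\le4q$.

**Lemma 2.1** *If $T$ ranges over the real Toeplitz matrices of order $4q$ with $\|T\|_2\le1$, then $U^TTv$ ranges over $[-1,1]^q$. Every point of this cube is attained by a symmetric circulant $T$.*

*Proof.* Put $n=4q$ and $T=(t_{i-j})$. Define a linear functional on Laurent polynomials by $\tau(z^j)=t_j$ for $|j|<n$. Then $u^TTw=\tau(u(z)w(1/z))$ for all $u,w\in\mathbb C^n$.

Let $f_l=n^{-1/2}(1,\omega_l,\dots,\omega_l^{n-1})^T$. Summing geometric series gives
$$
v(1/z)=z^{1-n}\frac{(z^{2q}-1)^2}{z-1},\qquad
\bar f_l(z)f_l(1/z)=\frac{\omega_l}{n}z^{1-n}\frac{(z^n-1)^2}{(z-\omega_l)^2}=u_l(z)v(1/z).
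$$
Therefore $u_l^TTv=f_l^*Tf_l$, which has modulus at most one.

Conversely, let $\xi\in[-1,1]^q$. The $2q$ vectors $f_l,\bar f_l$ are orthonormal. So $T=\sum_l\xi_l(f_lf_l^*+\bar f_l\bar f_l^{\,*})$ is a real symmetric circulant contraction, and $f_l^*Tf_l=\xi_l$ for all $l$. $\square$

**Theorem 2.1** *Fix $1\le\rho<\sqrt{\pi/2}$, and let $\mathbb S_2$ be the Toeplitz or the circulant structure. It is NP-hard to approximate $\kappa_2^S$ within $\rho$, with unit weights and $r=0$, in each of the following classes:*

*(a) $A=B=I_n$, $\mathbb S_1=\mathbb S_2$, and $L$ is part of the input;*

*(b) $L=I_n$, $m=s=n/2$, $B=[I_s,I_s]$, and $\mathbb S_1$ is the general structure.*

*Proof.* Let $G\ne0$ be a rational $k\times q$ matrix and $\gamma=\|G\|_{\infty,2}$. After scaling and adding zero columns, we may assume that $G$ is an integer matrix and $q\ge k$. Then $\gamma\ge\|G\|_2\ge1$.

Fix a rational $\eta\in(0,1)$, and put $s=4q$ and $\lambda=(s+1)/\eta$. Compute a rational matrix $\tilde U$ with $\|\tilde U-U\|_2\le\eta/\sqrt s$, and let $L_0=\tilde UG^T$. Then $\|L_0\|_2\le\lambda\eta\gamma$. By Lemma 2.1, every Toeplitz contraction $T$ of order $s$ satisfies
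$$
\|L_0^TTv\|_2\le(1+\eta)\gamma, \tag{2.1}
$$
and some circulant contraction $C$ satisfies
$$
\|L_0^TCv\|_2\ge(1-\eta)\gamma. \tag{2.2}
$$

For (a), take $n=s$, $L=L_0$ and $x=\lambda v$. From (1.5), (2.1) and (2.2),
$$
(1-\eta)\gamma\le\kappa_2^S/\lambda\le(1+2\eta)\gamma. \tag{2.3}
$$

For (b), let $K$ be $\lambda L_0^T$ padded with zero rows to order $s$, and take
$$
A=[I_s,-I_s]-2K[I_s,I_s],\qquad x=\lambda\begin{bmatrix}v\\ v\end{bmatrix}.
$$
On ${\rm null}(B)$ the matrix $A$ maps $(w,-w)$ to $2w$. Hence the LSE problem has a unique solution and $\|(AP)^\dagger\|_2^2=1/2$. Moreover,
$$
B_A^\dagger y=\begin{bmatrix}y/2+Ky\\ y/2-Ky\end{bmatrix},\qquad
\|B_A^\dagger y\|_2^2=\tfrac12\|y\|_2^2+2\lambda^2\|L_0^Ty\|_2^2 .
$$
If $[T_1,T_2]$ is a Toeplitz contraction with square blocks, then $[T_1,T_2]x=\lambda(T_1+T_2)v$, and $T_1+T_2$ is Toeplitz with norm at most $\sqrt2$. On the other hand, $[C,C]/\sqrt2$ is a circulant contraction, and its blocks add up to $\sqrt2C$. Thus (1.5) yields
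$$
4\lambda^4(1-\eta)^2\gamma^2\le(\kappa_2^S)^2\le4\lambda^4(1+\eta)^2\gamma^2+1+2s\lambda^2+2\lambda^2\|L_0\|_2^2 .
$$
The last three terms add up to at most $4\lambda^4\eta^2\gamma^2$. So (2.3) holds with $2\lambda^2$ in place of $\lambda$.

Both constructions take polynomial time. An approximation of $\kappa_2^S$ within $\rho$ gives an approximation of $\gamma$ within $\rho(1+2\eta)/(1-\eta)$. This is less than $\sqrt{\pi/2}$ for small $\eta$, and Lemma 1.1 applies. $\square$

**Remark 2.1** Unless ${\rm NP}\subseteq{\rm BPP}$, no randomized polynomial-time estimator for $\kappa_2^S$ can offer the $1+\delta$ guarantee of [10, Algorithm 1] with $\delta\le1/4$.

**Remark 2.2** For a square circulant system and $L=I_n$, commutativity gives $\mu=\|B^{-1}x\|_2$, in agreement with [14]. In the circulant case, the difficulty is thus created by the matrix $L$ in (a) and by the least squares objective in (b).

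One might still hope to obtain a good estimate by changing $\Omega$ in (1.4). The following result excludes this without any complexity assumption.

**Theorem 2.2** *Let $n=4q$, $A=B=I_n$ and $b=d=nv$, with unit weights and Toeplitz or circulant structure. Suppose that a matrix $\Omega$ independent of $L$ satisfies $\kappa_2^S\le\|M_{g'}\Omega\|_2\le\rho\,\kappa_2^S$ for every $L\in\mathbb R^{n\times1}$. Then $\rho\ge\sqrt{n/8}$.*

*Proof.* Take $L=U\xi$ with $\xi\in\mathbb R^q$. Lemma 2.1 and (1.5) give
$$
n^2\|\xi\|_1^2\le(\kappa_2^S)^2\le2n^2\|\xi\|_1^2 .
$$
The row vector $M_{g'}$ is linear in $L$, so $\|M_{g'}\Omega\|_2^2$ is a quadratic form in $\xi$. Its average over $\{-1,1\}^q$ equals the sum of its values at the coordinate vectors. Hence $n^2q^2\le2\rho^2n^2q$. $\square$

## 3 The structured condition number of the solution

Now let $L=I_n$ and let both $A$ and $B$ be Toeplitz, as in [10, Example 5.2]. The data no longer contain an arbitrary matrix, so a different reduction is needed. We construct a problem with exponentially many equally bad perturbations, and then break the tie by a small change of the data.

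We reduce from SUBSET PRODUCT. The input consists of distinct integers $a_1,\dots,a_N\ge2$ and a positive integer $c$. The question is whether $a_J=\prod_{j\in J}a_j$ equals $c$ for some $J\subseteq\{1,\dots,N\}$. This problem is NP-hard: in an instance of exact cover by 3-sets [8], replace the elements by distinct primes, each set by the product of its primes, and let $c$ be the product of all the primes. We may assume that $N\ge2$ and $c\le a:=\prod_ja_j$. Put
$$
D=\prod_{j=1}^N(1+a_j),\qquad R=D^{2N+2},\qquad\varepsilon=R^{-13}.
$$
These numbers have polynomial bit length, $\sqrt\varepsilon$ is rational, and $D\ge4(N+1)\ge12$.

For each $J$ define $p_J\in\mathbb R^{N+1}$ by
$$
p_J(z)=\frac1D\prod_{j\in J}(a_j+z)\prod_{j\notin J}(1+a_jz),\qquad p=p_\emptyset .
$$
The coefficients of $p_J$ are nonnegative and sum to one. The constant coefficient is $a_J/D$, and the leading one is $a/(a_JD)$. All the $p_J$ have the same modulus on the unit circle, so $\|p_J\|_2=\|p\|_2\le1$.

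Let $n=2N+2$ and $s\in\{n-1,n\}$, and let $\hat p\in\mathbb R^n$ be $p$ followed by zeros. For a real $s\times n$ Toeplitz contraction $T$ we write
$$
T\hat p=\begin{bmatrix}y\\ y'\end{bmatrix},\qquad y\in\mathbb R^{N+1},\qquad\delta=\|p\|_2^2-\|y\|_2^2 .
$$
Note that $\|y'\|_2^2\le\delta\le1$.

**Lemma 3.1** *For every $J$ there is a Toeplitz contraction with $y=p_J$ and $y'=0$. Conversely, for every Toeplitz contraction there are a set $J$ and a sign such that $\|y\mp p_J\|_2\le R\delta^{1/4}$.*

*Proof.* The function $p_J/p$ has modulus one on the unit circle, and its Fourier coefficients $t_j$ are real. The matrix $T=(t_{i-j})$ is a section of the unitary operator of multiplication by $p_J/p$. This proves the first assertion.

For the converse, let $0\le j\le N$. Let $y^{(j)}\in\mathbb R^s$ and $p^{(j)}\in\mathbb R^n$ be the coefficient vectors of $z^jy(z)$ and $z^jp(z)$. Since $T$ is Toeplitz,
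$$
(y^{(j)})^TTp^{(j)}=(y^{(0)})^TT\hat p=\|y\|_2^2 .
$$
Consequently,
$$
\|T^Ty^{(j)}-p^{(j)}\|_2^2\le\|y\|_2^2-2\|y\|_2^2+\|p\|_2^2=\delta .
$$
We also have $\|T\hat p-y^{(0)}\|_2^2\le\delta$. So $(y^{(j)})^TT\hat p$ is within $\sqrt\delta$ of both $(y^{(j)})^Ty^{(0)}$ and $(p^{(j)})^Tp^{(0)}$.

Write $y^\#(z)=z^Ny(1/z)$, and similarly for $p$. The last two inner products are the coefficients of $z^{N\pm j}$ in $yy^\#$ and in $pp^\#$. Hence every coefficient of $yy^\#-pp^\#$ has modulus at most $2\sqrt\delta$.

Since $p(-1/a_j)=0$ and $a_j\ge2$, it follows that
$$
|y(-1/a_j)\,y^\#(-1/a_j)|\le4\sqrt\delta .
$$
Let $J$ be the set of $j$ with $|y^\#(-1/a_j)|\le2\delta^{1/4}$. Then $|y(-a_j)|\le2D^N\delta^{1/4}$ for $j\in J$, and $|y(-1/a_j)|\le2\delta^{1/4}$ for $j\notin J$. Evaluation at $z=1$ gives $|y(1)^2-1|\le(4N+2)\sqrt\delta$, so $|y(1)\mp1|\le D\sqrt\delta$ for one choice of sign.

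We have shown that $|y\mp p_J|\le2D^N\delta^{1/4}$ at $N+1$ nodes, namely $1$ and the zeros of $p_J$. These nodes are at least $1/D$ apart, and the product of $1+|w|$ over the nodes $w$ is at most $2D$. The coefficient vector of each Lagrange basis polynomial therefore has 1-norm at most $2D^{N+1}$. Interpolation gives
$$
\|y\mp p_J\|_2\le4(N+1)D^{2N+1}\delta^{1/4}\le R\delta^{1/4}.\qquad\square
$$

**Lemma 3.2** *Let $\varphi(y)=y^TQy$ with $\|Q\|_2\le2D$, let $\varphi_{\max}=\max_J\varphi(p_J)$, and let $0\le\beta\le1/2$. Then*
$$
0\le\max_T\big(\|y\|_2^2+\beta\|y'\|_2^2+\varepsilon\varphi(y)\big)-\|p\|_2^2-\varepsilon\varphi_{\max}\le\varepsilon/R,
$$
*where $T$ ranges over the real $s\times n$ Toeplitz contractions.*

*Proof.* The left inequality follows from the first part of Lemma 3.1. For the right one, the expression being maximized is at most $\|p\|_2^2-\delta/2+\varepsilon\varphi(y)$.

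If $\delta\ge8D\varepsilon$, this is at most $\|p\|_2^2-2D\varepsilon\le\|p\|_2^2+\varepsilon\varphi_{\max}$. Otherwise $\delta\le R^{-12}$, and Lemma 3.1 gives
$$
\varphi(y)\le\varphi_{\max}+4DR\delta^{1/4}\le\varphi_{\max}+1/R.\qquad\square
$$

**Theorem 3.1** *Let $L=I_n$, let $\mathbb S_1$ and $\mathbb S_2$ be Toeplitz structures, and take unit weights and $r=0$. Given the data and a rational number $\Theta$, it is NP-hard to decide whether $(\kappa_2^S)^2\ge\Theta$ in each of the following classes:*

*(a) $s=n$, so that (1.1) is the square Toeplitz system $Bx=d$;*

*(b) $m=1$ and $s=n-1$, with $\|A\|_2\|(AP)^\dagger\|_2\le2$ and $\|B\|_2\|B_A^\dagger\|_2\le3$.*

*Proof.* In both cases we take $x=\hat p/\varepsilon$. We construct a form $\varphi$ as in Lemma 3.2 and rational numbers $\varphi_*$ and $\lambda>0$ with two properties. The first is
$$
\varphi(p_J)=\varphi_*\ \text{ if }a_J=c,\qquad
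\varphi(p_J)\le\varphi_*-\frac1{2D^3}\ \text{ if }a_J\ne c. \tag{3.1}
$$
The second is
$$
\big|\lambda(\kappa_2^S)^2-\|p\|_2^2-\varepsilon\varphi_{\max}\big|\le3\varepsilon/R. \tag{3.2}
$$
Note that $1/(2D^3)\ge100/R$. Thus (3.1) and (3.2) imply that the SUBSET PRODUCT instance is solvable if and only if
$$
(\kappa_2^S)^2\ge\Theta:=\lambda^{-1}\big(\|p\|_2^2+\varepsilon\varphi_*-50\varepsilon/R\big).
$$

*Case (a).* We use three matrices of order $N+1$. Let $Z$ be the cyclic shift with $Z^Ty=(y_1,\dots,y_N,y_0)^T$. Let $V=e_0e_N^T$, and let $H$ be the upper triangular matrix of ones. With $\gamma=c/D$ and $\sigma=\varepsilon^2$, put $A=I_n$ and
$$
E=V-2\gamma H,\qquad W=Z+\varepsilon E,\qquad
B=\begin{bmatrix}\sigma V&\sigma W\\ I_{N+1}&\sigma V\end{bmatrix}.
$$
The matrix $W$ is Toeplitz, and its strictly lower triangular part consists of one subdiagonal of ones. The two blocks $\sigma V$ continue exactly this diagonal, so $B$ is Toeplitz. Also $\|E\|_2\le2N+3\le D$ and $\|W^{-1}\|_2\le2$.

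Define $\varphi(y)=-2y^TEZ^Ty$. We have
$$
y^TVZ^Ty=y_0^2,\qquad y^THZ^Ty=\tfrac12\big(y(1)^2-\|y\|_2^2\big)+y_0\,y(1).
$$
It follows that
$$
\varphi(p_J)=\varphi_*-\frac{2(a_J-c)^2}{D^2},\qquad\varphi_*=2\gamma(1-\|p\|_2^2)+2\gamma^2,
$$
which proves (3.1).

Since $V^2=0$, block elimination shows that $B$ is nonsingular and
$$
\sigma B^{-1}\begin{bmatrix}y\\ y'\end{bmatrix}
=\begin{bmatrix}\sigma(y'-Vw)\\ w\end{bmatrix},\qquad w=W^{-1}(y-\sigma Vy').
$$
Let $(y,y')$ be any vector of norm at most one. The first block on the right has norm at most $5\sigma$. By the Neumann series, $w$ differs from $Z^T(y-\varepsilon EZ^Ty)$ by at most $2\varepsilon^2D^2+2\sigma$. These two errors add up to at most $3\varepsilon^2D^2$, and $\|y-\varepsilon EZ^Ty\|_2\le3/2$. Hence $\|\sigma B^{-1}\|_2\le2$ and
$$
\left|\,\Big\|\sigma B^{-1}\begin{bmatrix}y\\ y'\end{bmatrix}\Big\|_2^2-\|y\|_2^2-\varepsilon\varphi(y)\right|\le13\varepsilon^2D^2\le\varepsilon/R. \tag{3.3}
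$$
With $\lambda=\sigma^2\varepsilon^2$, inequality (1.5) gives
$$
0\le\lambda(\kappa_2^S)^2-\max_T\|\sigma B^{-1}T\hat p\|_2^2\le4\varepsilon^2\le\varepsilon/R .
$$
Combining this with (3.3) and Lemma 3.2 for $\beta=0$ proves (3.2).

*Case (b).* Define $\ell\in\mathbb R^{N+1}$ and $\varphi$ by
$$
\ell^Ty=y(1)-\frac{y_0}{2c}-\frac{c\,y_N}{2a},\qquad\varphi(y)=(\ell^Ty)^2 .
$$
The entries of $\ell$ lie in $[1/2,1]$. Hence $\|\ell\|_2^2\le N+1$ and $\ell^Tp_J\in[1/2,1]$. Moreover,
$$
\ell^Tp_J=1-\frac1D-\frac{(a_J-c)^2}{2Dca_J}.
$$
Since $c,a_J\le D$, property (3.1) holds with $\varphi_*=(1-1/D)^2$.

Let $B$ consist of the first $n-1$ rows of the Toeplitz matrix
$$
\begin{bmatrix}0&I_{N+1}\\ 2I_{N+1}&0\end{bmatrix},
\qquad\text{and let}\qquad
A=\varepsilon^{-1}[\,\underbrace{0,\dots,0}_N,\ 1,\ -\sqrt\varepsilon\,\ell^T\,].
$$
Being a single row, $A$ is Toeplitz. The null space of $B$ is spanned by $e_N$, so the solution is unique and $(AP)^\dagger=\varepsilon e_N$. Furthermore,
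$$
B_A^\dagger\begin{bmatrix}y\\ y'\end{bmatrix}=\begin{bmatrix}y'/2\\ \sqrt\varepsilon\,\ell^Ty\\ y\end{bmatrix}.
$$
The squared norm of this vector is $\|y\|_2^2+\frac14\|y'\|_2^2+\varepsilon\varphi(y)$. In particular $\|B_A^\dagger\|_2^2\le2$. Together with $\|B\|_2=2$ and $\|\varepsilon A\|_2^2\le2$, this gives the two bounds in (b).

The last two terms of (1.5) add up to at most $4$. So Lemma 3.2 with $\beta=1/4$ proves (3.2) for $\lambda=\varepsilon^2$.

In both cases the data and $\Theta$ are computable in polynomial time. $\square$

**Remark 3.1** Rump's condition number for Toeplitz perturbations of the matrix alone is $\mu\|B\|_2/\|x\|_2$, with $s=n$ and $L=I_n$. The proof of (a) also gives (3.2) for $\mu$ in place of $\kappa_2^S$, and $\|B\|_2/\|x\|_2$ can be computed to polynomially many bits in polynomial time. Unless ${\rm P}={\rm NP}$, Rump's number therefore cannot be computed in time polynomial in the input length and the number of requested digits.

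**Remark 3.2** The matrix $B$ in (a) is ill conditioned. Part (b) shows that ill conditioning is not needed for the LSE problem, since the two quantities bounded there are Eldén's condition numbers [7]. In both parts the relative gap is exponentially small. Theorem 3.1 does not exclude a polynomial-time approximation scheme when $L=I_n$ and both matrices are Toeplitz.

## 4 Semidefinite condition estimates

We now show that Theorem 2.1 is sharp for circulant structures and sharp up to a constant for Toeplitz structures. A square Toeplitz contraction has a symbol bounded by an absolute constant [3, 13]. This fails for elongated matrices, for example for a long constant column of norm one. We therefore extend the matrix only in its longer direction.

**Lemma 4.1** *Every real $m\times n$ Toeplitz matrix $T$ with $m\ge n$ consists of the first $m$ rows of a real $(m+4n)\times n$ circulant matrix $C$ with $\|C\|_2\le\sqrt7\,\|T\|_2$.*

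*Proof.* Let $T=(t_{i-j})$ with $\|T\|_2\le1$. We begin with the standard extension argument from the trigonometric moment problem. The matrix
$$
\begin{bmatrix}I_m&T\\ T^T&I_n\end{bmatrix}
$$
is positive semidefinite. It is therefore the Gram matrix of vectors $u_0,\dots,u_{m-1},v_0,\dots,v_{n-1}$ in $\mathbb R^{m+n}$. Deleting $u_{m-1},v_{n-1}$ leaves the same Gram matrix as deleting $u_0,v_0$. So there is an orthogonal matrix $O$ with $u_i=O^iu_0$ and $v_j=O^jv_0$.

Extend the entries of $T$ by $t_h=v_0^TO^hu_0$ for $h\in\mathbb Z$, and let $T_\infty=(t_{i-j})_{i\in\mathbb Z,\,0\le j<n}$. Any $m$ consecutive vectors $O^iu_0$ are orthonormal. Hence any $m$ consecutive rows of $T_\infty$ form a contraction.

Next we apply a trapezoidal window. Put
$$
c_h=\frac{t_h}{n}\,\#\{j:\ 0\le j<n,\ \ 2-2n\le h-j\le m-1\}.
$$
Then $c_h=t_h$ for $-n<h<m$, and $c_h=0$ outside $[2-2n,\,m+n-2]$. All nonzero rows of $(c_{i-j})_{i\in\mathbb Z,\,0\le j<n}$ thus have $-2n\le i<m+2n$. Reading these row indices modulo $m+4n$ gives a circulant $C$ whose first $m$ rows are $T$.

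It remains to bound $\|Cw\|_2$ for a unit vector $w$. For $0\le l\le2n-2$, let $w^{(l)}$ keep the entries $w_j$ with $l-n<j\le l$ and be zero elsewhere. Then $\sum_l\|w^{(l)}\|_2^2=n$, and
$$
\sum_jc_{i-j}w_j=\frac1n\sum_{l\in I_i}(T_\infty w^{(l)})_i,\qquad
I_i=\{0,\dots,2n-2\}\cap[i-m+1,\ i+2n-2].
$$
Consider $n$ consecutive rows on which $|I_i|\le\beta n$. By the Cauchy–Schwarz inequality, they contribute at most $(\beta/n)\sum_l\|w^{(l)}\|_2^2=\beta$ to $\|Cw\|_2^2$.

We may take $\beta=2$ on $[-n,-1]$ and $[m,m+n-1]$, and $\beta=1$ on $[-2n,-n-1]$ and $[m+n,m+2n-1]$. The rows $0,\dots,m-1$ contribute $\|Tw\|_2^2\le1$. The total is at most $7$. $\square$

We represent a perturbation of $A$ as $\pi_A(c)$, where $\pi_A$ is linear, and associate with it a matrix $C_A(c)$ and a constant $\theta_A$. The table gives the definitions for $m\ge n$. If $m<n$, apply them to the transposed perturbation.

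| Structure | $C_A(c)$ | $\pi_A(c)$ | $\theta_A$ |
|---|---|---|---|
| circulant | $m\times n$ circulant with first column $c$ | $C_A(c)$ | $1$ |
| Toeplitz | $(m+4n)\times n$ circulant with first column $c$ | first $m$ rows of $C_A(c)$ | $\sqrt7$ |
| general | the column $c\in\mathbb R^{mn}$ | ${\rm vec}^{-1}(c)$ | $1$ if $r=0$, otherwise $\sqrt2$ |

In every case $\|\pi_A(c)\|_2\le\|C_A(c)\|_2$. Let $\Gamma_A$ be the linear map on symmetric matrices determined by $\Gamma_A(cc^T)=C_A(c)^TC_A(c)$. Define $\pi_B$, $C_B$, $\theta_B$ and $\Gamma_B$ in the same way, and put $\theta=\max(\theta_A,\theta_B)$.

For $\xi=(c_A,c_B,\Delta b,\Delta d)$, let $M$ be the matrix with
$$
M\xi=g'\circ(\pi_A(c_A),\pi_B(c_B),\Delta b,\Delta d).
$$
For a symmetric matrix $X$ with corresponding diagonal blocks $X_A,X_B,X_b,X_d$, put
$$
\psi(X)=\alpha_A^2\|\Gamma_A(X_A)\|_2+\alpha_B^2\|\Gamma_B(X_B)\|_2+\alpha_b^2\,{\rm tr}\,X_b+\alpha_d^2\,{\rm tr}\,X_d .
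$$
Our estimate is based on the semidefinite program
$$
\chi^2=\max\{{\rm tr}(MXM^T):\ X\succeq0,\ \psi(X)\le1\}. \tag{4.1}
$$

**Theorem 4.1** *Let each of $\mathbb S_1$ and $\mathbb S_2$ be circulant, Toeplitz or general. For every LSE problem (1.1), every $L$ and all positive weights,*
$$
\kappa_2^S\le\theta\chi\le\theta\sqrt{\pi/2}\;\kappa_2^S .
$$
*For rational data, $\kappa_2^S$ can be approximated in polynomial time within every fixed $\rho>\theta\sqrt{\pi/2}$.*

*Proof.* Let $\chi_0^2$ be the maximum in (4.1) over matrices of the form $X=\xi\xi^T$. We show that
$$
\chi_0\le\kappa_2^S\le\theta\chi_0,\qquad\chi_0\le\chi\le\sqrt{\pi/2}\,\chi_0. \tag{4.2}
$$
The left inequality in each pair is immediate from the definitions.

Choose a maximizer $\Delta$ of (1.3) with denominator one, and a unit vector $z$ with $z^T(g'\circ\Delta)=\kappa_2^S$. If $\mathbb S_1$ is circulant or Toeplitz, then $\Delta A=\pi_A(c_A)$ for some $c_A$ with $\|C_A(c_A)\|_2\le\theta_A\|\Delta A\|_2$. In the Toeplitz case this is Lemma 4.1.

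If $\mathbb S_1$ is general, (1.2) shows that $\Delta A$ contributes ${\rm tr}(Y^T\Delta A)$ to $z^T(g'\circ\Delta)$, where ${\rm rank}(Y)\le\theta_A^2$. Projecting the columns of $\Delta A$ orthogonally onto the range of $Y$ preserves this contribution. The projected matrix has Frobenius norm at most $\theta_A\|\Delta A\|_2$.

The same arguments apply to $\Delta B$. We obtain a vector $\xi$ with $z^TM\xi=\kappa_2^S$ and $\psi(\xi\xi^T)\le\theta^2$. Hence $\kappa_2^S\le\theta\chi_0$.

For the last inequality, suppose that $\mathbb S_1$ is circulant or Toeplitz, and let $Z$ be the cyclic shift of the appropriate order. The $(i,j)$ entry of $\Gamma_A(X_A)$ is
$$
\tfrac12\,{\rm tr}\big((Z^{i-j}+Z^{j-i})X_A\big).
$$
The symmetric matrices $Z^h+Z^{-h}$ commute, so one orthogonal matrix diagonalizes all of them. For the general structure, $\Gamma_A$ is the trace. The same holds for $B$. Thus there is an orthonormal basis in which $\psi(X)$ depends only on the diagonal of $X$.

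In this basis we use Nesterov's rounding [11, 12]. Write a feasible $X$ as $\Lambda\Sigma\Lambda$, where $\Lambda$ is diagonal and $\Sigma\succeq0$ has unit diagonal. Let $\zeta$ be a centered Gaussian vector with covariance $\Sigma$, and put $\xi=\Lambda\,{\rm sign}(\zeta)$. Then $\psi(\xi\xi^T)=\psi(X)\le1$ almost surely, and
$$
\mathbb E\,\xi\xi^T=\frac2\pi\Lambda\arcsin[\Sigma]\,\Lambda\succeq\frac2\pi X .
$$
Here the arcsine acts entrywise. The inequality holds because its Taylor coefficients are nonnegative and entrywise powers of $\Sigma$ are positive semidefinite. Therefore $\chi_0^2\ge\mathbb E\|M\xi\|_2^2\ge\frac2\pi{\rm tr}(MXM^T)$, which completes the proof of (4.2).

Finally, in the original basis the coefficients of (4.1) are rational and computable in polynomial time. Let $\alpha_{\min}$ and $\alpha_{\max}$ be the extreme weights. For $X\succeq0$,
$$
\alpha_{\min}^2\,{\rm tr}\,X\le\psi(X)\le n\,\alpha_{\max}^2\,{\rm tr}\,X .
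$$
So the feasible set lies between two explicit balls whose radii have polynomial bit length, and $\chi^2\ge\|M\|_2^2/(n\alpha_{\max}^2)$. The ellipsoid method [9] then computes $\chi$ to any fixed relative accuracy in polynomial time. $\square$

Together, Theorems 2.1 and 4.1 give the following result.

**Corollary 4.1** *In each of the following classes, approximating $\kappa_2^S$ within a fixed $\rho\ge1$ is NP-hard for $\rho<\sqrt{\pi/2}$ and takes polynomial time for $\rho>\sqrt{\pi/2}$:*

*(a) both structures are circulant, and $L$ is part of the input;*

*(b) $\mathbb S_1$ is general, $\mathbb S_2$ is circulant, $r=0$ and $L=I_n$.*

*If circulant is replaced by Toeplitz or Hankel, the lower bound is unchanged, and polynomial time suffices for $\rho>\sqrt{7\pi/2}$.*

**Remark 4.1** For a square Toeplitz system, the same proof with only $\Delta B$ present estimates Rump's condition number within $3.32$, compared with the factor $\sqrt{2n}$ in [14]. We have not determined the exact threshold for the Toeplitz partial condition number. Unless ${\rm P}={\rm NP}$, it lies between $\sqrt{\pi/2}=1.253\ldots$ and $\sqrt{7\pi/2}=3.315\ldots$.

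## References

1. Ahmad, S.S., Khatun, P.: Structured condition numbers for a linear function of the solution of the generalized saddle point problem. arXiv:2305.05629 (2023)
2. Arioli, M., Baboulin, M., Gratton, S.: A partial condition number for linear least squares problems. SIAM J. Matrix Anal. Appl. 29, 413–433 (2007)
3. Bakonyi, M., Timotin, D.: On an extension problem for polynomials. Bull. London Math. Soc. 33, 599–605 (2001)
4. Briët, J., Regev, O., Saket, R.: Tight hardness of the non-commutative Grothendieck problem. Theory Comput. 13(15), 1–24 (2017)
5. Cox, A.J., Higham, N.J.: Accuracy and stability of the null space method for solving the equality constrained least squares problem. BIT 39, 34–50 (1999)
6. Diao, H.-A., Wei, Y., Qiao, S.: Structured condition numbers of structured Tikhonov regularization problem and their estimations. arXiv:1601.02333 (2016)
7. Eldén, L.: Perturbation theory for the least squares problem with linear equality constraints. SIAM J. Numer. Anal. 17, 338–350 (1980)
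8. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman, San Francisco (1979)
9. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
10. Li, H., Wang, S.: Partial condition number for the equality constrained linear least squares problem. arXiv:1603.08290 (2016)
11. Nesterov, Y.: Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw. 9, 141–160 (1998)
12. Nesterov, Y., Wolkowicz, H., Ye, Y.: Semidefinite programming relaxations of nonconvex quadratic optimization. In: Handbook of Semidefinite Programming, pp. 361–419. Kluwer, Boston (2000)
13. Nikolskaya, L.N., Farforovskaya, Yu.B.: Toeplitz and Hankel matrices as Hadamard–Schur multipliers. St. Petersburg Math. J. 15, 915–928 (2004)
14. Rump, S.M.: Structured perturbations. Part I: Normwise distances. SIAM J. Matrix Anal. Appl. 25, 1–30 (2003)
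15. Rump, S.M., Sekigawa, H.: The ratio between the Toeplitz and the unstructured condition number. Oper. Theory Adv. Appl. 199, 397–419 (2010)
16. Sahinoglou, H., Cabrera, S.D.: On phase retrieval of finite-length sequences using the initial time sample. IEEE Trans. Circuits Syst. 38, 954–958 (1991)
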